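# A derivative-free nested dissection method that solves equations with monotone elements and small treewidth in almost linear time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Derivative-free method; Nested dissection; Cutting planes; Computational complexity

## Abstract

Derivative-free projection methods have cheap iterations, but they may need as many iterations as there are unknowns, even on a tridiagonal system. In this article, we introduce a derivative-free nested dissection method. Suppose that the mapping is a sum of $m$ monotone black-box elements, each bounded by $G$ on a cube, and that a tree decomposition of width $w$ of its interaction graph is given. The method deterministically reaches Minty gap $\varepsilon$ with $m\,((w+1)\log(2mG/\varepsilon))^{O(\log\log m)}$ element evaluations and real arithmetic operations. The cost is $m^{1+o(1)}$ whenever $w$ and $\log(G/\varepsilon)$ are $m^{o(1)}$. No derivative, potential function or strong monotonicity is needed. For a Lipschitz mapping with a zero in the inner half of the cube, the gap also bounds the residual.

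The elements need only be monotone up to unknown low-degree polynomials. This covers all Lipschitz monotone banded semilinear systems, accessed one component at a time. For monotone elements on a square pixel grid, and for arbitrary bounded monotone mappings of small bandwidth, we obtain almost quadratic bounds, the first of them randomized.

## 1. Introduction

We study the system of nonlinear equations

$$\Omega(x)=0, \tag{1.1}$$

where $\Omega$ is monotone, that is, $(\Omega(x)-\Omega(y))^T(x-y)\ge0$ for all $x,y$ in its domain in $R^n$. Large systems of this kind arise from boundary value problems, equilibrium models and image restoration. They usually have the form

$$\Omega=\Omega_1+\cdots+\Omega_m, \tag{1.2}$$

where each *element* $\Omega_i$ involves only a few variables.

Existing solvers make different compromises. Newton-type methods (Solodov and Svaiter, 1999) converge rapidly near a regular solution, and sparse Jacobians can be estimated cheaply (Curtis et al., 1974), but this speed requires smoothness. Derivative-free projection methods, such as the inertial three-term method of Yuan et al. (2024) and the spectral methods of Hamiss et al. (2026), cost only $O(n)$ operations per evaluation. However, they may require $n$ evaluations, and hence quadratic time, on a tridiagonal system (see Section 4.1). Even the optimal dimension-free rates are polynomial in $1/\varepsilon$, both for first-order methods (Yoon and Ryu, 2021) and for higher-order methods (Jiang and Yoon, 2026). Cutting-plane methods depend only logarithmically on the accuracy, but their cost is cubic in $n$ (Lee et al., 2015).

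For linear systems this conflict does not arise. Banded systems are solved in linear time, and nested dissection treats other graphs with small separators (George, 1973; Lipton et al., 1979). It is natural to ask whether nonlinear monotone systems, known only through evaluations, can be solved almost as cheaply.

The closest results concern convex minimization. Dong et al. (2021) gave a nearly linear time method for programs of small treewidth whose constant-size blocks come with self-concordant barriers. Where it applies, it is faster than ours. Dong et al. (2022) minimized a sum of black-box convex functions with a nearly linear number of subgradient calls, querying one summand at a time, but with an additional polynomial factor in running time. We know of no earlier almost linear time bound for black-box monotone elements that are not gradients.

Motivated by these works, we develop a derivative-free nested dissection algorithm, called DFND. For bounded elements on a cube, with the dissection supplied as input, we prove the following in the real arithmetic model. In this summary, the width and $\log(G/\varepsilon)$ are $m^{o(1)}$.

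- Systems with monotone elements and small treewidth are solved in $m^{1+o(1)}$ operations. This is optimal up to the factor $m^{o(1)}$, since every element must be read.
- The same holds for Lipschitz monotone banded semilinear systems, although their individual equations are not monotone elements.
- With monotone elements and separators of size $O(s^\alpha)$ for parts of size $s$, the expected cost is $m^{1+2\alpha+o(1)}$.
- For an arbitrary monotone banded mapping, the cost is $n^{2+o(1)}$. We do not obtain almost linear time in this generality.

The main step is a rule that identifies, before any evaluation, one subsystem whose solution yields a cutting plane. Each subsystem is therefore solved only a few times on average, however many subsystems there are. This permits a recursion of depth $O(\log\log m)$.

Several ingredients are borrowed. The linearization and averaging of monotonicity inequalities go back to Fitzpatrick (1988) and Burachik et al. (1999), and accuracy certificates to Nemirovski et al. (2010). Making one cut per element is the idea of Dong et al. (2022). Blanchard et al. (2023) used recursive cutting planes to save memory. Our auxiliary polynomials resemble the storage functions of Willems (1972) and the sparse relaxations of Lasserre (2006).

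The article is organized as follows. Section 2 describes DFND. Section 3 proves its convergence and bounds its cost. Section 4 treats nonlinear equations and image restoration, and Section 5 concludes.

## 2. The algorithm

After a change of scale, the domain is $C=[-1,1]^n$. We write $\|\cdot\|$ for the Euclidean norm and measure accuracy by the Minty gap

$$\operatorname{gap}(y)=\sup_{z\in C}\Omega(z)^T(y-z).$$

Each element $\Omega_i$ has a known support $S_i\subset\{1,\dots,n\}$. It depends only on the variables in $S_i$, and its other components vanish. We assume that $m\ge3$ and that the supports cover all variables. Vectors indexed by a subset of the variables are extended by zeros in inner products.

For a set $A$ of elements, let $S_A=\bigcup_{i\in A}S_i$ and $\Omega_A=\sum_{i\in A}\Omega_i$. Its *boundary* is

$$\partial A=S_A\cap S_{A^c}\quad\text{if }|A|\ge2,\qquad \partial\{i\}=S_i .$$

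A *dissection tree* is a binary tree of sets of elements. Its root is $\{1,\dots,m\}$, its leaves are singletons, and every other node $A$ is partitioned into two children of size at most $2|A|/3$. The tree and its boundaries are part of the input.

We use the following published result. Suppose that each query $p\in[-1,1]^N$ is answered by an arbitrary closed half-space with $p$ on its boundary. For $0<r<1$, there is a cutting-plane method that uses

$$O(N\log(2N/r))\ \text{queries and}\ N^\beta\log^{O(1)}(2N/r)\ \text{operations}, \tag{2.1}$$

after which the intersection of the cube with the half-spaces contains no ball of radius $r$. One can take $\beta=4$ deterministically (Vaidya, 1996), or $\beta=3$ with bounds in expectation (Lee et al., 2015). Queries outside the cube are answered using its facets. In the randomized case, we restart any run that exceeds twice its expected number of queries.

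The algorithm receives a degree $q\ge1$, a bound $G$ and a width parameter $\tau\ge2$, all specified in Hypothesis A below, and an accuracy $0<\varepsilon\le G$. Put

$$\Lambda=\log_2(2m\tau G/\varepsilon),\qquad \xi=\tau\Lambda .$$

Dividing $\Omega$ and $\varepsilon$ by $G$, we take $G=1$ in the algorithm and in the proofs of Section 3.

**Algorithm 1 (DFND).** Set $\delta=\varepsilon/(2m^2)$ and $W=48m^4/\varepsilon$. Call the following procedure at the root, whose boundary is empty, and output $y$.

**Step 0.** Input a node $A$ and boundary values $b\in[-1,1]^{\partial A}$. If $A=\{i\}$, return $y=b$ and $g=\Omega_i(b)$.

**Step 1.** Let $\ell=|A|^{1-1/\beta}$ if $|A|>\xi$, and $\ell=1$ otherwise. Let $A_1,\dots,A_B$ be the maximal descendants of $A$ with at most $\ell$ elements; call them *pieces*. Put
$$D_j=\partial A_j\setminus\partial A,\qquad D=\bigcup_jD_j.$$
For $x\in[-1,1]^D$, let $b_j(x)$ be the vector on $\partial A_j$ formed from $x$ and $b$.

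**Step 2.** Let $\mathcal M_j$ be the set of monomials of degree at most $q$ in the variables $D_j$, including the constant $1$. For each monomial $\mu$, choose an *owner* $o(\mu)$ among the indices $j$ with $\mu\in\mathcal M_j$. Introduce a free coefficient $u_{j,\mu}\in[-W,W]$ for each other such index, and set
$$u_{o(\mu),\mu}=-\sum_{j\ne o(\mu)}u_{j,\mu},\qquad u_j(x)=\sum_{\mu\in\mathcal M_j}u_{j,\mu}\,\mu(x).$$
Let $Q$ be the box of all pairs $(x,u)$, with the free coefficients as the coordinates of $u$. Start the method of Lemma 2.1 on $Q$, with accuracy $\delta$.

**Step 3.** When the method proposes $(x^k,u^k)$, choose one index $j=j_k$ such that
$$u^k_j(x^k)\ge0. \tag{2.2}$$
Call the procedure on $A_j$ with boundary values $b_j(x^k)$, obtaining $(y^k,g^k)$. Answer with the affine function
$$c_k(x,u)=\gamma_k(x)-u_j(x^k),\qquad \gamma_k(x)=\sum_{v\in D_j}g^k_v(x^k_v-x_v). \tag{2.3}$$
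Repeat until the method stops with weights $\lambda_k$.

**Step 4.** Let $E_j$ denote the average over the indices $k$ with $j_k=j$, with weights proportional to $\lambda_k$. Define $y\in[-1,1]^{S_A}$ as follows. On $\partial A$ it equals $b$. At $v\in D$ it equals $E_jx_v^k$, where $j$ owns the monomial $x_v$. At the remaining variables of the piece $A_j$ it equals $E_jy^k$.

**Step 5.** Return $y$ and the restriction $g$ of $\sum_jE_jg^k$ to $\partial A$.

**Remark 2.1.** By construction, $\sum_ju_j$ is the zero polynomial. An index satisfying (2.2) therefore exists and can be found without evaluating $\Omega$. Since $\gamma_k(x^k)=0$, we have $c_k(x^k,u^k)\le0$. Thus solving one piece, rather than all $B$ pieces, supplies a cut.

The pieces fit together because a variable shared by two pieces lies in both boundaries, and because $\partial A\cap S_{A_j}\subset\partial A_j$.

**Lemma 2.1.** *Let $Q\subset R^N$ be a box and $0<\delta\le\Gamma$. Suppose that each query $p^k\in Q$ is answered by an affine function with $c_k(p^k)\le0$ and $|c_k|\le\Gamma$ on $Q$. Then one can find weights $\lambda_k\ge0$ with sum one such that*

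$$\sum_k\lambda_kc_k(p)\le\delta\qquad\text{for all }p\in Q, \tag{2.4}$$

*using $O(N\log(8N\Gamma/\delta))$ queries and $N^\beta\log^{O(1)}(8N\Gamma/\delta)$ further operations.*

**Proof.** Rescale $Q$ to $[-1,1]^N$, so that $\|\nabla c_k\|_1\le\Gamma$. If some $c_k$ is constant, give it weight one. Otherwise apply (2.1) with the half-spaces $\{p:c_k(p)\ge c_k(p^k)\}$ and $r=\delta/(4\Gamma)$. Let $K$ be the number of queries.

Suppose that some $p\in Q$ has $c_k(p)>\delta/2$ for all $k$. The ball of radius $r$ about $(1-r)p$ lies in $Q$, and its points are within $2r$ of $p$ in the maximum norm. Every $c_k$ is therefore positive on this ball, so the ball lies in all the half-spaces. This is a contradiction.

Hence $\max_p\min_kc_k(p)\le\delta/2$. By the minimax theorem, the convex function

$$\lambda\mapsto\max_{p\in Q}\sum_k\lambda_kc_k(p)=\sum_k\lambda_kc_k(0)+\Big\|\sum_k\lambda_k\nabla c_k\Big\|_1$$

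has minimum at most $\delta/2$ on the simplex. Its values are bounded by $\Gamma$ in absolute value, and a subgradient costs $O(NK)$ operations. A second run of the cutting-plane method, in its usual role as a convex minimizer in dimension $K-1$, finds a value at most $\delta$ within the stated cost. ∎

## 3. Global convergence

We analyze DFND under the following hypothesis. Write $|V|$ for the sum of the absolute values of the coefficients of a polynomial $V$.

**Hypothesis A.**

(i) $\|\Omega_i(x)\|_1\le G$ for all $i$ and all $x\in C$.

(ii) For every $z\in C$ there are polynomials $V_1^z,\dots,V_m^z$ of degree at most $q$ such that $V_i^z$ involves only the variables in $S_i$, $|V_i^z|\le G$, $\sum_iV_i^z=0$, and

$$(\Omega_i(y)-\Omega_i(z))^T(y-z)+V_i^z(y)\ge0\qquad\text{for all }y\in C. \tag{3.1}$$

(iii) For some $0\le\alpha\le1$ and every node $A$ of the dissection tree, there are at most $\tau|A|^\alpha$ monomials of degree at most $q$ in the variables of $\partial A$.

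**Remark 3.1.** If the elements are monotone, (ii) holds with $q=1$ and $V_i^z=0$. Then (iii) says that $|\partial A|+1\le\tau|A|^\alpha$. In general, summing (3.1) shows that $\Omega$ is monotone. The algorithm never sees the polynomials $V_i^z$.

For a node $A$, put $V_A^z=\sum_{i\in A}V_i^z$. Since $V_A^z=-V_{A^c}^z$, this polynomial involves only the variables in $\partial A$.

We first show that the averages in Step 4 are well defined and almost agree on shared monomials.

**Lemma 3.1.** *Consider a call at a node $A$ in which every recursive answer satisfies $\|g^k\|_1\le|A_{j_k}|$. Then Lemma 2.1 applies with $\Gamma=2m+NW$, where $N=\dim Q$, and every piece receives positive total weight. With $\theta=3m/W$, we have*

$$|E_j\mu(x^k)-E_{o(\mu)}\mu(x^k)|\le3B\theta\qquad(\mu\in\mathcal M_j), \tag{3.2}$$

$$\sum_jE_j\gamma_k(x)\le B\delta+2B\theta|A|\qquad(x\in[-1,1]^D). \tag{3.3}$$

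**Proof.** On $Q$ we have $|\gamma_k(x)|\le2|A_{j_k}|\le2m$ and $|u_j(x^k)|\le NW$. Together with Remark 2.1, this proves the first claim.

Let $M_{j,\mu}=\sum_{k:j_k=j}\lambda_k\mu(x^k)$. By (2.3),

$$\sum_k\lambda_kc_k(x,u)=\sum_k\lambda_k\gamma_k(x)-\sum_\mu\sum_{j\ne o(\mu)}u_{j,\mu}\big(M_{j,\mu}-M_{o(\mu),\mu}\big).$$

Taking $u=0$ in (2.4) gives $\sum_k\lambda_k\gamma_k(x)\le\delta$. Maximizing over $u$ instead gives

$$\sum_\mu\sum_{j\ne o(\mu)}|M_{j,\mu}-M_{o(\mu),\mu}|\le\frac{\delta+2m}{W}\le\theta. \tag{3.4}$$

For the constant monomial, $M_{j,1}$ is the total weight of piece $j$. These weights sum to one, and by (3.4) any two differ by at most $\theta$. Thus $|1-BM_{j,1}|\le B\theta<1$, and in particular $M_{j,1}>0$. The weights $\pi_k=\lambda_k/M_{j,1}$ that define $E_j$ satisfy

$$\sum_{k:j_k=j}|\pi_k-B\lambda_k|=|1-BM_{j,1}|\le B\theta. \tag{3.5}$$

Since $|\mu(x^k)|\le1$, it follows that $|E_j\mu(x^k)-BM_{j,\mu}|\le B\theta$. Applying this to $j$ and to $o(\mu)$, and using (3.4), proves (3.2). Finally, (3.5) yields

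$$\sum_jE_j\gamma_k(x)\le B\sum_k\lambda_k\gamma_k(x)+\sum_j2B\theta|A_j|,$$

which proves (3.3). ∎

The next lemma is the invariant of the recursion. Errors add from one level to the next and are not amplified.

**Lemma 3.2.** *Let Hypothesis A(i) and (ii) hold. Every call with input $(A,b)$ returns $y\in[-1,1]^{S_A}$ and $g\in R^{\partial A}$ such that $y=b$ on $\partial A$, $\|g\|_1\le|A|$, and*

$$\Omega_A(z)^T(y-z)\le g^T(b-z)+V_A^z(b)+(|A|-1)\frac{\varepsilon}{m}\qquad\text{for all }z\in C. \tag{3.6}$$

**Proof.** We use induction on $|A|$. For a singleton, (3.6) is (3.1). Now let $|A|\ge2$, so that $B\ge2$. The induction hypothesis allows us to apply Lemma 3.1. The claims about the range of $y$, its boundary values and $\|g\|_1$ follow from Steps 4 and 5.

Fix $z\in C$. By (3.2) for monomials of degree one, $y$ differs from $E_jy^k$ by at most $3B\theta$ in each coordinate of $S_{A_j}$. Since $\|\Omega_{A_j}(z)\|_1\le|A_j|$,

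$$\Omega_A(z)^T(y-z)\le\sum_jE_j\big[\Omega_{A_j}(z)^T(y^k-z)\big]+3B\theta|A|.$$

Applying the induction hypothesis to each recursive answer, we obtain

$$\Omega_A(z)^T(y-z)\le T_1+T_2+(|A|-B)\frac{\varepsilon}{m}+3B\theta|A|, \tag{3.7}$$

where

$$T_1=\sum_jE_j\big[(g^k)^T(b_j(x^k)-z)\big],\qquad T_2=\sum_jE_j\big[V^z_{A_j}(b_j(x^k))\big].$$

In $T_1$, the coordinates in $\partial A$ contribute $g^T(b-z)$. The other coordinates contribute $\sum_jE_j\gamma_k(z_D)$, where $z_D$ is the restriction of $z$ to $D$. Hence (3.3) gives

$$T_1\le g^T(b-z)+B\delta+2B\theta|A|. \tag{3.8}$$

To estimate $T_2$, put $\psi_j(x)=V^z_{A_j}(b_j(x))$. This is a linear combination of the monomials in $\mathcal M_j$, and $|\psi_j|\le|A_j|$. Moreover, $\sum_j\psi_j$ is the constant polynomial $V_A^z(b)$, because $V_A^z$ involves only the variables in $\partial A$.

Define a linear functional $\mathcal L$ on the span of all the $\mathcal M_j$ by $\mathcal L(\mu)=E_{o(\mu)}\mu(x^k)$. Then $\mathcal L(1)=1$, and (3.2) implies

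$$T_2\le\sum_j\big(\mathcal L(\psi_j)+3B\theta|A_j|\big)=V_A^z(b)+3B\theta|A|. \tag{3.9}$$

The new error in (3.7)–(3.9) is

$$B\delta+8B\theta|A|\le m\delta+\frac{24m^3}{W}=\frac{\varepsilon}{m}.$$

Since $|A|-B+1\le|A|-1$, inequality (3.6) follows. ∎

We now count operations. An element evaluation counts as one operation, in addition to reading its input and writing its output.

**Lemma 3.3.** *Let Hypothesis A hold and put $a=1+(\beta-1)\alpha$. Let $r(s)$ be the least integer $r\ge0$ with $s^{(1-1/\beta)^r}\le\xi$. There is an absolute constant $c$ such that a call at a node of size $s$ costs at most $s^a\xi^{c(r(s)+1)}$ operations. For $\beta=3$, this bounds the expected cost.*

**Proof.** We have $N\le2\sum_j|\mathcal M_j|\le2B\tau\ell^\alpha$. All logarithms in Lemma 2.1 are therefore $O(\Lambda)$.

Since $|S_i|\le\tau$, storing and averaging one recursive answer costs $O(\tau\ell)$. Listing the monomials, choosing their owners and applying (2.2) are covered by $N^3\xi^{O(1)}$ operations. If $T$ bounds the cost of one recursive call, the present call costs at most

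$$O(N\Lambda)\,(T+\tau\ell)+N^\beta\xi^{O(1)}. \tag{3.10}$$

In the randomized case, the same estimate follows by conditioning on the history before each call.

If $s\le\xi$, the pieces are singletons and $N\le\xi^2$. Then (3.10) is $\xi^{O(1)}$.

If $s>\xi$, the parent of each piece has more than $\ell$ elements, so the piece has more than $\ell/3$. Thus $B\le3s/\ell$. Our choice $\ell=s^{1-1/\beta}$ gives

$$N\le6\tau s\ell^{\alpha-1}=6\tau s^{a/\beta},\qquad s^{a/\beta}\ell^a=s^a.$$

Every piece has $r(|A_j|)\le r(s)-1$, so by induction $T\le\ell^a\xi^{c\,r(s)}$. Hence (3.10) is at most $s^a\xi^{c\,r(s)+c_1}$, where $c_1$ does not depend on $c$. Choosing $c\ge c_1$ large enough to cover the first case completes the proof. ∎

**Theorem 3.1.** *Let Hypothesis A hold and $0<\varepsilon\le G$. Then DFND returns $y\in C$ with $\operatorname{gap}(y)\le\varepsilon$, using*

$$m^{1+(\beta-1)\alpha}\;\xi^{\,O(\log(2+\log m/\log\xi))} \tag{3.11}$$

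*element evaluations and arithmetic operations, where $\xi=\tau\log_2(2m\tau G/\varepsilon)$. For $\beta=4$ the method is deterministic. For $\beta=3$ its output is always correct, and (3.11) bounds its expected cost.*

*The second factor in (3.11) is at most $\xi^{O(\log\log m)}$, and it is $m^{o(1)}$ whenever $\xi=m^{o(1)}$. In particular, if $\alpha=0$ and $\xi=m^{o(1)}$, the deterministic cost is $m^{1+o(1)}$.*

**Proof.** At the root, $\partial A$ is empty and $V_A^z=0$. Thus (3.6) gives the bound on the gap. Lemma 3.3 gives (3.11), because $r(m)=O(\log(2+\log m/\log\xi))$. If $\xi=m^\eta$, the second factor is $m^{O(\eta\log(2+1/\eta))}$, and this exponent tends to zero with $\eta$. ∎

The theorem does not require continuity. Under Lipschitz continuity, it also controls the residual of (1.1).

**Corollary 3.1.** *Let $\Omega$ be monotone and $M$-Lipschitz on $C$, with a zero $\bar x\in[-1/2,1/2]^n$. If $y\in C$ and $\operatorname{gap}(y)\le\varepsilon$, then*

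$$\|\Omega(y)\|\le11\sqrt{nM\varepsilon}.$$

**Proof.** Let $z$ be the projection of $y-\Omega(y)/(2M)$ onto $C$. The vector $\nu=2M(y-z)-\Omega(y)$ is normal to $C$ at $z$, so $\Omega(y)^T(y-z)\ge2M\|y-z\|^2$. Consequently,

$$\varepsilon\ge\Omega(z)^T(y-z)\ge M\|y-z\|^2.$$

Also $\|\Omega(z)+\nu\|\le3M\|y-z\|$. Since $\bar x+\frac12\operatorname{sign}(\nu)\in C$, normality and monotonicity give

$$\tfrac12\|\nu\|_1\le\nu^T(z-\bar x)\le(\Omega(z)+\nu)^T(z-\bar x)\le\tfrac92\sqrt n\,M\|y-z\|.$$

Thus $\|\Omega(y)\|\le\|\nu\|+2M\|y-z\|\le(9\sqrt n+2)\sqrt{M\varepsilon}$. ∎

Hypothesis A(ii) asks for more than the monotonicity of $\Omega$. Even a convex partially separable function need not split into convex elements (Griewank and Toint, 1984). Without (ii), the recursion still improves on the cubic cost of a general cutting-plane method.

**Theorem 3.2.** *Let $\Omega$ be monotone on $C$. Suppose that Hypothesis A(i) and (iii) hold with $q=1$ and $\alpha=0$. Then a deterministic variant of DFND reaches gap $\varepsilon\in(0,G]$ with $m^2\,\xi^{O(\log(2+\log m/\log\xi))}$ element evaluations and arithmetic operations.*

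**Proof.** Use $\beta=4$, take $\ell=\sqrt{|A|}$ when $|A|>\xi$, and omit $u$. At each query $x^k$, solve all the pieces, and let $c_k$ be the sum of their functions $\gamma_k$. Average all answers with the same weights $\lambda_k$. If $D$ is empty, solve each piece once.

We claim that every answer $(y,g)$ comes with a finitely supported random vector $Y\in[-1,1]^{S_A}$ that has mean $y$, equals $b$ on $\partial A$, and satisfies

$$E\big[\Omega_A(Y)^T(Y-z)\big]\le g^T(b-z)+(|A|-1)\delta\qquad(z\in C).$$

For a singleton, take $Y=b$. Otherwise draw $k$ with probability $\lambda_k$, and then draw the vectors of the pieces independently. They agree on shared variables and so define $Y$. Summing their inequalities and using (2.4) proves the claim. At the root, monotonicity gives

$$\Omega(z)^T(y-z)\le E[\Omega(Y)^T(Y-z)]\le\varepsilon.$$

At a node of size $s>\xi$, we have $B\le3\sqrt s$ and $N\le3\tau\sqrt s$. There are $O(N\Lambda B)=O(\xi s)$ recursive calls of size at most $\sqrt s$, and $s^2\xi^{O(1)}$ other operations. The induction of Lemma 3.3 now applies with $a=2$ and with $1/2$ in place of $1-1/\beta$. ∎

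## 4. Applications and discussions

We apply the results first to nonlinear equations and then to image restoration. All statements are worst-case bounds; no numerical experiments are reported.

### 4.1. Nonlinear equations

The *interaction graph* joins two variables when they belong to a common element.

**Corollary 4.1.** *Suppose that one of the following holds.*

*(a) The elements are monotone and satisfy Hypothesis A(i), and the dissection tree is built from a given tree decomposition of width $w$ of the interaction graph.*

*(b) The mapping $\Omega(x)=Jx+(\varphi_v(x_v))_{v=1}^n$ is monotone and $M$-Lipschitz on $C$, and $J_{uv}=0$ for $|u-v|>w$. Single components of $\Omega$ can be evaluated, while $J$ and the $\varphi_v$ are unknown. Here we set $m=n$ and $G=\|\Omega(0)\|_\infty+M(\sqrt n+12(w+1)^2)$.*

*Then DFND deterministically reaches gap $\varepsilon\in(0,G]$ at cost*

$$m\,\big((w+1)\log(2mG/\varepsilon)\big)^{O(\log\log m)}.$$

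*The cost is $m^{1+o(1)}$ if $w$ and $\log(G/\varepsilon)$ are $m^{o(1)}$.*

**Proof.** (a) Attach each element as a leaf to a bag containing its support, and copy bags until the tree has maximum degree three. In such a tree, any set of at least two leaves is split by some edge into two parts, each containing at most two thirds of the set. Splitting recursively gives a dissection tree of depth at most $\log_{3/2}m$.

At most $w+1$ variables are shared across each edge. A variable shared by a node and its complement is shared across the edge used at one of the node's ancestors. Thus Hypothesis A holds with $q=1$, $\alpha=0$ and $\tau=O((w+1)\log m)$.

(b) Let element $v$ be the $v$th component of $\Omega$ times the $v$th unit vector, with support $\{u:|u-v|\le w\}$. Repeatedly halving the index interval gives boundaries of size at most $4w+1$. Hence (iii) holds with $q=2$, $\alpha=0$ and $\tau=O((w+1)^2)$. Condition (i) follows from the Lipschitz bound.

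For (ii), let $s_v$ be the essential infimum of $\varphi_v'$ on $[-1,1]$, and put $J'=J+\operatorname{diag}(s_v)$. Choosing the coordinates independently shows that $J'$ is a limit of Jacobians of $\Omega$. Therefore $\|J'\|\le M$, and its symmetric part is positive semidefinite. A banded Cholesky factorization gives

$$\tfrac12(J'+J'^T)=\sum_vl_vl_v^T,$$

where $l_v$ is supported on $\{v,\dots,v+w\}$ and has entries of size at most $\sqrt M$. With $\Delta=y-z$, define

$$V_v^z(y)=(l_v^T\Delta)^2-\Delta_v(J'\Delta)_v.$$

These polynomials sum to zero, and $|V_v^z|\le4M(w+1)^2+4M(2w+1)\le G$. Since $(\varphi_v(y_v)-\varphi_v(z_v))\Delta_v\ge s_v\Delta_v^2$, the left side of (3.1) is at least $(l_v^T\Delta)^2\ge0$.

In both cases, Theorem 3.1 gives the result. ∎

Case (b) includes the logarithmic, strictly convex, Broyden tridiagonal and discrete boundary value problems used by Yuan et al. (2024), on any cube where they are monotone and Lipschitz. The same row elements satisfy the assumptions of Theorem 3.2 for every bounded monotone banded mapping.

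For comparison, we recall the classical chain example (Nesterov, 2004). Let $\Omega(x)=Tx-e_1$ with $T=\operatorname{tridiag}(-1,2,-1)$. Started at zero, an unconstrained conjugate gradient projection method, with or without inertia, remains in the span of its previous evaluations. Each evaluation can therefore activate only one new coordinate. As long as $x_n=0$, the vector $\omega=(1,2,\dots,n)^T$ satisfies

$$\omega^T\Omega(x)=(n+1)x_n-1=-1,$$

so $\|\Omega(x)\|\ge n^{-3/2}$. Such a method needs at least $n$ evaluations, and quadratic time, to get below this residual. By Corollaries 3.1 and 4.1, DFND does so in $n^{1+o(1)}$ operations. Its bound holds for the whole nonlinear class, not only for this example.

### 4.2. Image restoration problems

Consider a square image with $m$ pixels and a fixed number of color channels. Suppose that each pixel contributes one monotone element, bounded by $G$ and supported on a patch of fixed size around that pixel.

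Split rectangles repeatedly across their longer side. Their aspect ratios remain at most three, so a rectangle with $s$ pixels has a boundary of size $O(\sqrt s)$. Hypothesis A holds with $q=1$, $\alpha=1/2$ and $\tau=O(1)$. By Theorem 3.1, gap $\varepsilon$ is reached at expected cost

$$m^2\big(\log(2mG/\varepsilon)\big)^{O(\log\log m)}.$$

The deterministic version has $m^{5/2}$ in place of $m^2$.

This covers the second phase of salt-and-pepper restoration with a convex edge-preserving potential (Chan et al., 2005), including nonsmooth potentials. If the elements are subgradient selections of convex functions with sum $f$, the gap also bounds the objective error. Let $\bar x$ minimize $f$ over $C$, and put $z=y+t(\bar x-y)$ with $t=\sqrt{\varepsilon/(2mG)}$. Then

$$f(y)-f(\bar x)\le\Omega(y)^T(y-z)+\frac{1-t}{t}\,\Omega(z)^T(y-z)\le2\sqrt{2mG\varepsilon}.$$

Specialized methods are preferable for explicit convex models. The interest of the bound is that it also holds for black-box patch regularizers that are monotone but are not gradients.

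## 5. Conclusions

This article has shown that bounded monotone black-box elements on a graph with a given tree decomposition of small width can be handled to high accuracy in almost linear time. The method uses no derivatives, and its cost contains no condition number. It also applies when the elements are monotone only up to unknown low-degree polynomials, as in Lipschitz monotone banded semilinear systems.

The results concern real arithmetic operations, and the lower-order factors are large, so we make no claim of practical speed. For banded monotone mappings without Hypothesis A(ii), we have proved only an almost quadratic bound. Whether almost linear time is possible for that entire class remains open.
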